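\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\W}{\mathcal W_{\rm out}}
\newcommand{\Qq}{\mathcal Q_{\rm qs}}
\newcommand{\Qd}{\mathcal Q_{\rm diss}}
\newcommand{\hQd}{\hat{\mathcal Q}_{\rm diss}}
\newcommand{\Pol}{\mathcal P}
\newcommand{\cyc}{\int_0^{t_f}\!}

\begin{document}

\title{Sharp speed limits for energy harvesting from anisotropic fluctuations\\ in weakly anharmonic traps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Work can be drawn from an overdamped particle whose degrees of freedom are held at different temperatures by modulating its trap with some period $t_f$. For quadratic traps in the plane, with the entropy bounded below, the ratio of net to quasi-static work is known to be at most $1-4\pi t_c/t_f$, where $t_c$ is a characteristic time. For arbitrary smooth traps there is no minimum period. We study the intermediate case of uniformly convex polynomial traps whose modulation has degree $d$. Near a given quadratic trap, in any dimension, the critical period for positive work is exactly the shortest rotation period of the steady probability current divided by $d-1$, and we give optimal protocols in closed form. In the plane, under the same entropy bound, the optimal efficiency in the limit of weak anharmonicity is $1-4\pi t_c/[(d-1)t_f]$, even if the stiffness is modulated over an arbitrary bounded range. A weak cubic modulation thus halves the critical period, and a quartic one divides it by three. Without any smallness assumption, we show that bounded degree, uniform convexity and the entropy bound still enforce a positive minimum period.
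\end{abstract}

\maketitle

\section{Introduction}

Stochastic thermodynamics \cite{sekimoto,seifert} allows one to ask how fast a small engine can be cycled before it stops producing work. The question has been studied in detail for the Brownian gyrator \cite{filliger}, a trapped particle whose coordinates are coupled to heat baths of different temperatures. Movilla Miangolarra \emph{et al.} \cite{olga} reduced the design of isentropic cycles in quadratic traps to an isoperimetric problem. They found that small cycles produce work only if their period exceeds $8\pi t_c$, for a characteristic time $t_c$. Ventura Siches, Movilla Miangolarra and Georgiou \cite{refined} let the entropy vary, lowered this threshold to $4\pi t_c$, and conjectured the efficiency bound $\eta\le1-4\pi t_c/t_f$ for cycles of any size. Zhao and Xu \cite{zhao} recently proved this bound when the entropy is bounded below throughout the cycle, and disproved it when only the initial entropy is prescribed. They also showed that general smooth traps can produce work at arbitrarily short periods, by driving a density pattern along the steady current.

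These results concern the two extremes, a quadratic trap and a trap of unrestricted shape. Here we quantify what is gained from each additional order of anharmonicity, for uniformly convex traps modulated by polynomials of degree $d$. We observe that the local speed limit of \cite{refined} equals the time $2\pi/\Omega$ in which the steady current completes one turn. We then prove that, near a quadratic trap in any dimension, the speed limit for degree $d$ is exactly $2\pi/[(d-1)\Omega]$ (Theorem~\ref{th:local}). In the plane, with bounded stiffness of arbitrary amplitude, weak anharmonicity and entropy bounded below, the sharp form of the efficiency bound has $4\pi/(d-1)$ in place of $4\pi$ (Theorem~\ref{th:plane}). For strongly anharmonic convex traps we prove that a speed limit persists under the entropy bound, but we do not determine its value (Theorem~\ref{th:all}).

\section{Model}

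We use units in which the friction coefficient $\gamma$ and Boltzmann's constant $k_B$ equal one. The position $X_t\in\mathbb R^n$ obeys
\begin{equation*}
dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2T}\,dB_t ,
\end{equation*}
where $T={\rm diag}(T_1,\dots,T_n)>0$. The generator is
\begin{equation*}
L_Uf=\Delta_Tf-\nabla U\cdot\nabla f,\qquad \Delta_Tf=\Tr[T\nabla^2f].
\end{equation*}
Let $\Pol_d$ be the space of polynomials of degree at most $d$ modulo constants, represented by those that vanish at the origin. We write $\|f\|$ for the Euclidean norm of the coefficients of a polynomial, and $\|f\|_2^2=\cyc\|f(t)\|^2dt$. A bar denotes the average over a period and a prime denotes transposition.

A \emph{protocol of degree} $d\ge2$ is a smooth, nonconstant, $t_f$-periodic family $U(t)\in\Pol_{d+1}$ with $\partial_tU\in\Pol_d$. It is \emph{$\kappa$-convex} if $\nabla^2U\ge\kappa I$ everywhere, with $\kappa>0$. The static term of degree $d+1$ is needed to confine the particle when $d$ is odd. When $d$ is even, convexity forces it to vanish.

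A $\kappa$-convex periodic potential has a unique periodic state $\rho_t$, with expectation $E_t$ and entropy $\mathcal S=-E_t\log\rho_t$. Its moments are bounded in terms of $n,T,\kappa$ and $\sup_t\|U\|$, and its central moments in terms of $n,T,\kappa$ alone. If $U$ and $\hat U$ are two such potentials, possibly static, then for every polynomial $f$
\begin{equation}\label{eq:compare}
|E_tf-\hat E_tf|\le C\|f\|\!\int_{-\infty}^t\!\!e^{-\kappa(t-s)}\|U(s)-\hat U(s)\|\,ds .
\end{equation}
Here $C$ depends only on $n$, the degrees, and bounds on the moments of the two states. These standard facts are proved in Appendix~\ref{app:A}.

The work extracted per cycle is
\begin{equation}\label{eq:work}
\W=-\cyc E_t[\partial_tU]\,dt=\cyc E_t[L_UU]\,dt .
\end{equation}
Let $v$ minimize $E_t|v|^2$ subject to $\partial_t\rho+\nabla\cdot(\rho v)=0$. It is the projection onto gradients, in $L^2(\rho_t)$, of the current velocity $-\nabla U-T\nabla\log\rho$. Hence $E_t[L_UU]=E_t[v\cdot\nabla U]$ splits into two terms, and $\W=\Qq-\Qd$ with
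\begin{align*}
\Qq&=-\cyc E_t[v\cdot T\nabla\log\rho]\,dt,\\
\Qd&=\cyc E_t|v|^2\,dt .
\end{align*}
The quasi-static heat $\Qq$ does not depend on the speed at which the states are traversed. The dissipation $\Qd$ is the $2$-Wasserstein action of the cycle \cite{benamou,aurell}. For Gaussian states these are the quantities of \cite{olga,refined}. Since $E_t[L_Uf]=E_t[v\cdot\nabla f]$, every polynomial $f$ gives a lower bound,
\begin{equation}\label{eq:dual}
E_t|v|^2\ge E_t\big[2L_Uf-|\nabla f|^2\big].
\end{equation}

As in \cite{refined}, the efficiency of a cycle with $\W\ge0$ is
\begin{equation*}
\eta=\W/\Qq=1-\Qd/\Qq .
\end{equation*}
It measures the loss due to finite speed and does not count the heat that leaks between the baths. By the \emph{entropy bound} we mean that $\mathcal S(\rho_t)\ge\mathcal S_0$ for all $t$, where $\mathcal S_0$ is the entropy of a Gaussian whose covariance has determinant one. This choice of $\mathcal S_0$ fixes the unit of length. For $n=2$ we take $\Delta T=T_1-T_2>0$ and set $t_c=\gamma/(k_B\Delta T)=1/\Delta T$.

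\section{Results and analysis}

Fix a quadratic trap $U_*=\frac12x'Kx$ with $K>0$. Its steady state $\rho_*$, with expectation $E_*$, is the centered Gaussian whose covariance solves $K\Sigma+\Sigma K=2T$. The steady current velocity is
\begin{equation*}
u(x)=\Gamma\Sigma^{-1}x,\qquad \Gamma=T-K\Sigma=-\Gamma' .
\end{equation*}
This is the circulation of \cite{tomita}. In the coordinates $\Sigma^{-1/2}x$ it is a rigid rotation, so $\Gamma\Sigma^{-1}$ is diagonalizable with imaginary eigenvalues. We call their largest modulus the \emph{gyration frequency} $\Omega$.

For $n=2$, the symmetry of $K=(T-\Gamma)\Sigma^{-1}$ gives $\Tr[\Sigma]\,\Gamma=\Sigma T-T\Sigma$. In the coordinates of \cite{refined}, $\Sigma$ has eigenvalues $e^{z/2\pm r}$ and major axis at angle $\theta/2$, and so
\begin{equation}\label{eq:Omega}
\Omega=\frac{\Delta T\,|\Sigma_{12}|}{\Tr[\Sigma]\sqrt{\det\Sigma}}
=\frac{e^{-z/2}\tanh(r)\,|\sin\theta|}{2t_c}.
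\end{equation}
At $z=0$ and $\theta=\pi/2$ we find $2\pi/\Omega=4\pi t_c\coth r$, which is the local speed limit of \cite{refined}. We first explain this coincidence and extend it to all degrees.

\subsection{Geometric analysis}

Write $L=L_{U_*}=L_s+A$, where
\begin{equation*}
L_s=\Delta_T-(T\Sigma^{-1}x)\cdot\nabla,\qquad A=u\cdot\nabla .
\end{equation*}
In $L^2(\rho_*)$ the operator $L_s$ is symmetric and $A$ is antisymmetric. Neither raises the degree of a polynomial. On $\Pol_d$ the operator $L$ is block triangular with diagonal part $-Kx\cdot\nabla$, so its eigenvalues are negative.

A small displacement $\xi=\nabla\phi$ of the particles changes the expectation of $f$, to first order, by
\begin{equation*}
\langle\phi,f\rangle:=E_*[\nabla\phi\cdot\nabla f].
\end{equation*}
This inner product on $\Pol_d$ is the Wasserstein metric at $\rho_*$. The linear response to a modulation $V(t)\in\Pol_d$ is governed by
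\begin{equation}\label{eq:lin}
\langle\dot\phi,f\rangle=\langle\phi,Lf\rangle-\langle V,f\rangle,\qquad f\in\Pol_d .
\end{equation}
Taking $f=\dot\phi$, the work $\cyc\langle\dot\phi,V\rangle dt$ becomes $q(\phi)-D(\phi)$, where
\begin{equation*}
q(\phi)=\cyc\langle\phi,L\dot\phi\rangle\,dt,\qquad
D(\phi)=\cyc\langle\dot\phi,\dot\phi\rangle\,dt .
\end{equation*}
We now maximize $q/D$ over periodic $\phi(t)\in\Pol_d$. The errors of the linearization are estimated in the next subsection.

We use the commutation rule $\nabla Lf=L\nabla f-K\nabla f$, familiar from Bakry--\'Emery theory \cite{bgl}, in which operators act on vectors componentwise. It gives
\begin{equation}\label{eq:comm}
\langle\phi,Lf\rangle=E_*[\xi\cdot(L_s-K)\nabla f]-E_*[A\xi\cdot\nabla f].
\end{equation}
Since the force is conservative, $K$ is symmetric, and the first term on the right is symmetric in $\phi$ and $f$. For $f=\dot\phi$ it is therefore a time derivative, and
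\begin{equation}\label{eq:qD}
q=-\cyc E_*[\dot\xi\cdot A\xi]\,dt,\qquad D=\cyc E_*|\dot\xi|^2dt .
\end{equation}
The relaxation rates of the trap have dropped out. Only the advection of the displacement by the steady current remains.

The components of $\xi$ have degree at most $d-1$. Choose a basis of complex linear forms $w_j$ with $Aw_j=i\Omega_jw_j$, so that $\max_j|\Omega_j|=\Omega$. As $A$ is a derivation, the monomial $\prod_jw_j^{m_j}$ is an eigenfunction with eigenvalue $i\sum_jm_j\Omega_j$. The norm of an antisymmetric operator is its spectral radius, and hence
\begin{equation*}
E_*|A\xi|^2\le(d-1)^2\Omega^2\,E_*|\xi|^2 .
\end{equation*}
Subtracting $\bar\phi$ from $\phi$ changes neither $q$ nor $D$. The Cauchy--Schwarz and Wirtinger inequalities then yield the isoperimetric inequality
\begin{equation}\label{eq:iso}
q(\phi)\le\Lambda\,D(\phi),\qquad \Lambda:=\frac{(d-1)\,\Omega\,t_f}{2\pi}.
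\end{equation}

Equality is attained. Suppose that $\Omega>0$, let $w\ne0$ be a linear form with $Aw=i\Omega w$, and set
\begin{equation}\label{eq:opt}
\phi_d(t,x)={\rm Re}\big[e^{-i\omega t}w(x)^d\big],\qquad\omega=2\pi/t_f .
\end{equation}
The components of $\nabla w^d$ are multiples of $w^{d-1}$. Thus $A\xi=-\Lambda\dot\xi$, and \eqref{eq:qD} gives $q=\Lambda D$. Moreover, by \eqref{eq:comm},
\begin{equation*}
\langle\phi_d,Lf\rangle-\langle L\phi_d,f\rangle=-2E_*[A\xi\cdot\nabla f]=2\Lambda\langle\dot\phi_d,f\rangle .
\end{equation*}
Hence $\phi_d$ solves \eqref{eq:lin}, for polynomials $f$ of every degree, with the modulation
\begin{equation}\label{eq:Vopt}
V_d=L\phi_d+(2\Lambda-1)\,\dot\phi_d .
\end{equation}

The condition $\Lambda>1$ for positive work reads $\omega<(d-1)\Omega$. It has the form of Zel'dovich's condition $\omega<m\Omega$ for a wave to gain energy from a rotating absorber \cite{zeldovich,bekenstein}. The relevant azimuthal number $m$ is that of the Cartesian components of the displacement, which is why $d-1$ appears rather than $d$.

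\subsection{Local analysis}

We now pass to the exact dynamics. The error estimates must hold uniformly over all time dependences of the protocol.

Let $U$ be a $\kappa$-convex protocol of degree $d$. Suppose that $K\ge\kappa I$ and that $\|U(t)\|$ and $\|U_*\|$ are at most $M$, and put
\begin{equation*}
\delta=\|U-U_*\|_2,\qquad V=U-\bar U\in\Pol_d .
\end{equation*}
Constants below depend only on $n,d,T,t_f,\kappa,M$. In particular, $K$ ranges over a compact set, so the two norms on $\Pol_d$ are uniformly equivalent. Define $\phi(t)\in\Pol_d$ from the exact moments by
\begin{equation}\label{eq:phi}
\langle\phi(t),f\rangle=E_tf-\overline{E_tf},\qquad f\in\Pol_d .
\end{equation}
Then $\bar\phi=0$ and $\langle\dot\phi,f\rangle=E_t[L_Uf]$. Since $\partial_tU=\dot V$, we have exactly
\begin{equation}\label{eq:Wexact}
\W=\cyc E_t[L_UV]\,dt=\cyc\langle\dot\phi,V\rangle\,dt .
\end{equation}

To compare with \eqref{eq:lin}, write
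\begin{align*}
\langle\dot\phi,f\rangle={}&E_t[Lf]-\langle V,f\rangle
-E_t[\nabla(\bar U-U_*)\cdot\nabla f]\\
&-(E_t-E_*)[\nabla V\cdot\nabla f].
\end{align*}
By \eqref{eq:compare} with $\hat U=\bar U$, the third term differs from a time-independent number by at most $C\delta\|V\|_2\|f\|$. By \eqref{eq:compare} with $\hat U=U_*$, the fourth is at most $C\delta\|V(t)\|\|f\|$ in modulus. Subtracting time averages gives
\begin{equation}\label{eq:err}
\langle\dot\phi,f\rangle=\langle\phi,Lf\rangle-\langle V,f\rangle+\langle e,f\rangle,
\end{equation}
with $e(t)\in\Pol_d$ and $\|e\|_2\le C\delta\|V\|_2$.

Solving \eqref{eq:err} for $V$ and using Wirtinger's inequality, we get $\|V\|_2^2\le CD(\phi)$ for small $\delta$. In particular $D(\phi)>0$. Taking $f=\dot\phi$ in \eqref{eq:err}, and using \eqref{eq:Wexact} and \eqref{eq:iso},
\begin{equation*}
\W=q-D+\cyc\langle e,\dot\phi\rangle\,dt\le(\Lambda-1+C\delta)\,D .
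\end{equation*}
Taking $f=\dot\phi$ in \eqref{eq:dual}, and using \eqref{eq:compare},
\begin{equation*}
\Qd\ge2D-\cyc E_t|\nabla\dot\phi|^2dt\ge(1-C\delta)\,D .
\end{equation*}
Therefore, for small $\delta$,
\begin{equation}\label{eq:upper}
\W\ge0\quad\Longrightarrow\quad1\le\frac{\Qq}{\Qd}\le\Lambda+C\delta .
\end{equation}

For the converse we turn \eqref{eq:Vopt} into a confining protocol of small amplitude $a>0$,
\begin{equation}\label{eq:protocol}
U^a=U_*+aF,\qquad F=V_d+b\,(1+|x|^2)^{\lceil d/2\rceil}.
\end{equation}
The Hessian of $(1+|x|^2)^m$ is at least $2m(1+|x|^2)^{m-1}I$, while $\nabla^2V_d$ has degree at most $d-2$. So $F$ is convex for a large enough constant $b$, and $U^a$ is a $\kappa$-convex protocol of degree $d$.

Let $\phi^a$ be defined by \eqref{eq:phi} for $U^a$. By \eqref{eq:lin} and \eqref{eq:err}, $\phi^a-a\phi_d$ is the periodic solution of a stable linear equation with forcing $\|e\|_2=O(a^2)$. It is therefore $O(a^2)$ uniformly in $t$, and its derivative is $O(a^2)$ in the norm $\|\cdot\|_2$. From \eqref{eq:Wexact},
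\begin{equation*}
\W=a^2(\Lambda-1)D(\phi_d)+O(a^3).
\end{equation*}
The dissipation depends on the whole density and not only on finitely many moments. In Appendix~\ref{app:B} we show that
\begin{equation}\label{eq:dissupper}
\Qd\le a^2D(\phi_d)+o(a^2).
\end{equation}
If $\Lambda>1$, these two estimates and \eqref{eq:upper} give $\W>0$ for small $a$, and $\Qq/\Qd\to\Lambda$. We have proved the following.

\begin{theorem}\label{th:local}
Fix $n$, $d\ge2$, $t_f$, and a quadratic trap $U_*$ with $K\ge\kappa I$. Let
\begin{equation*}
t_d=\frac{2\pi}{(d-1)\,\Omega},
\end{equation*}
with $t_d=\infty$ if $\Omega=0$. Consider the $\kappa$-convex protocols of degree $d$ with $\sup_t\|U-U_*\|\le\epsilon$. If $t_f<t_d$, all of them have $\W<0$ once $\epsilon$ is small enough. If $t_f>t_d$, then for every $\epsilon>0$ some have $\W>0$, and the supremum of their efficiencies tends to $1-t_d/t_f$ as $\epsilon\to0$. The protocols \eqref{eq:protocol} approach this value.
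\end{theorem}

For $n=d=2$, Eq.~\eqref{eq:Omega} recovers the efficiency $1-4\pi(t_c/t_f)\coth r$ of \cite{refined} at $z=0$, $\theta=\pi/2$. The tilt of their optimal cycle also follows. Indeed $\langle\phi_2,|x|^2\rangle=4E_*\phi_2=0$, so $\Tr\Sigma=2e^{z/2}\cosh r$ is constant to first order (as noted in \cite{zhao}), that is, $\dot z=-2\tanh(r)\,\dot r$.

For $d\ge3$ there is no tilt. The function $w^{d-1}$ is orthogonal to all polynomials of lower degree, because its eigenvalue under $A$ does not occur among them. Hence $\langle\phi_d,f\rangle=0$ for $f\in\Pol_{d-1}$, and the mean and covariance vary only by $O(a^2)$ along the cycle. The same holds for the entropy (Appendix~\ref{app:B}). To first order, the cycle takes place in the moments of order $d$ and higher.

As an example, take $T={\rm diag}(2,1)$ and
\begin{equation*}
K=\frac15\begin{pmatrix}14&-10\\-10&11\end{pmatrix},\qquad
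\Sigma=\frac13\begin{pmatrix}5&4\\4&5\end{pmatrix}.
\end{equation*}
Then $\det\Sigma=t_c=1$, $\Omega=2/5$ and $w=5x_1+(3i-4)x_2$. At $t_f=4\pi$, no quadratic trap obeying the entropy bound produces work \cite{zhao}. At this period and at entropy $\mathcal S_0+O(a)$, the efficiency of \eqref{eq:protocol} tends to $3/8$ for $d=3$ and to $7/12$ for $d=4$.

\subsection{General cycles}

We next let the stiffness vary with finite amplitude, for $n=2$. Given a protocol, set $K(t)=\nabla^2U(t,0)$ and $\hat U=\frac12x'K(t)x$. Let $\mathcal C_d(\kappa,\epsilon)$ be the class of $\kappa$-convex protocols of degree $d$ that obey the entropy bound and satisfy
\begin{equation*}
K(t)\le\kappa^{-1}I,\qquad\|U(t)-\hat U(t)\|\le\epsilon\quad\text{for all }t .
\end{equation*}
Hats will refer to the Gaussian cycle driven by $\hat U$. For such cycles Zhao and Xu \cite[Eqs.~(7) and (13)]{zhao} proved that
\begin{equation}\label{eq:ZX}
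\hat{\mathcal Q}_{\rm qs}\le\frac{t_f}{4\pi t_c}\Big(\min_t\det\hat\Sigma(t)\Big)^{-1/2}\hQd .
\end{equation}

Take $U\in\mathcal C_d(\kappa,\epsilon)$ with $\W\ge0$ and $\epsilon$ small. Gaussians maximize entropy at fixed covariance, so the covariance of $\rho_t$ has determinant at least one. We distinguish two cases.

Suppose first that $\|K-\bar K\|_2\le\epsilon^{1/4}$. We apply the local analysis to $U_*=\frac12x'\bar Kx$, with $\delta\le C\epsilon^{1/4}$. By \eqref{eq:compare}, the covariance of $\rho_*$ has $\det\Sigma\ge1-C\epsilon^{1/4}$. Then \eqref{eq:Omega} gives $\Omega\le(1+C\epsilon^{1/4})/(2t_c)$, and \eqref{eq:upper} gives
\begin{equation}\label{eq:ratio}
\frac{\Qq}{\Qd}\le\frac{(d-1)\,t_f}{4\pi t_c}+C\epsilon^{1/4}.
\end{equation}

Suppose instead that $\|K-\bar K\|_2>\epsilon^{1/4}$. The covariance $\hat\Sigma$ solves
\begin{equation*}
\partial_t\hat\Sigma=2T-K\hat\Sigma-\hat\Sigma K ,
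\end{equation*}
so $\kappa T_2I\le\hat\Sigma\le\kappa^{-1}T_1I$ and $\partial_t\hat\Sigma$ is bounded. On this range the equation expresses $K$ as a Lipschitz function of $(\hat\Sigma,\partial_t\hat\Sigma)$. It follows that
\begin{equation*}
\epsilon^{1/2}<\|K-\bar K\|_2^2\le C\|\partial_t\hat\Sigma\|_2^2\le C'\hQd .
\end{equation*}
By \eqref{eq:compare} and \eqref{eq:work}, $\W=\hat{\mathcal W}_{\rm out}+O(\epsilon)$ and $\det\hat\Sigma\ge1-C\epsilon$. The velocity $\hat v$ is the gradient of a quadratic form with bounded coefficients. Using this form in \eqref{eq:dual} gives $\Qd\ge\hQd-C\epsilon$. These errors are at most $C\epsilon^{1/2}\hQd$, so \eqref{eq:ZX} yields
\begin{align*}
0\le\W&\le\Big(\frac{t_f}{4\pi t_c}-1+C\epsilon^{1/2}\Big)\hQd,\\
\Qd&\ge(1-C\epsilon^{1/2})\,\hQd .
\end{align*}
Since $d\ge2$, \eqref{eq:ratio} holds in this case too.

To see that \eqref{eq:ratio} is sharp, choose $\Sigma$ with $\theta=\pi/2$, $r$ large and $z>0$ small. Then $\Omega$ is as close to $1/(2t_c)$ as desired, and the solution $K$ of $K\Sigma+\Sigma K=2T$ is positive definite. Along \eqref{eq:protocol} the entropy is $\mathcal S_0+z/2+O(a)$ by Appendix~\ref{app:B}. Thus $U^a\in\mathcal C_d(\kappa,\epsilon)$ if $\kappa$ is small and $a$ is small depending on $\epsilon$. Theorem~\ref{th:local} gives its efficiency, and we arrive at the following statement.

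\begin{theorem}\label{th:plane}
Let $n=2$, and fix $d\ge2$, $t_f$ and $\kappa$. There is a constant $C$ such that, for small $\epsilon$, every protocol in $\mathcal C_d(\kappa,\epsilon)$ with $\W\ge0$ satisfies
\begin{equation*}
\eta\le1-\frac{4\pi}{d-1}\,\frac{t_c}{t_f}+C\epsilon^{1/4}.
\end{equation*}
In particular, if $t_f<4\pi t_c/(d-1)$ and $\epsilon$ is small, none produces work. If $t_f>4\pi t_c/(d-1)$, every efficiency below $1-4\pi t_c/[(d-1)t_f]$ is exceeded by a work-producing protocol in $\mathcal C_d(\kappa,\epsilon)$, for sufficiently small $\kappa$ and every $\epsilon>0$.
\end{theorem}

Finally we drop all upper bounds on the coefficients, and let $n$ be arbitrary. Let $U$ be any $\kappa$-convex protocol of degree $d$ that obeys the entropy bound. The constants $c,C>0$ now depend only on $n,d,T,\kappa$, and not on $t_f$.

We first center the state. Its mean $m(t)$ satisfies $\dot m=-E_t\nabla U$, and $X_t-m(t)$ moves in the $\kappa$-convex potential $U(t,x+m)+\dot m\cdot x$. By \eqref{eq:work}, this potential yields the work $\W+\cyc|\dot m|^2dt\ge\W$. We may therefore assume that $E_tx=0$ and $E_t\nabla U=0$, if we let all coefficients of $U\in\Pol_{d+1}$ depend on time. All moments of $\rho_t$ are then bounded independently of the protocol.

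For polynomials $g$ of bounded degree we have
\begin{equation}\label{eq:anti}
E_t|g|\ge c\|g\| .
\end{equation}
Otherwise, by tightness, a sequence of such states would converge weakly to a measure carried by the zero set of a nonzero polynomial. However, their relative entropies with respect to a fixed Gaussian are bounded, so by lower semicontinuity the limit has a density.

The polynomial $g=x\cdot(\nabla U(t,x)-\nabla U(t,0))$ is nonnegative by convexity, and $\|g\|$ controls the nonlinear coefficients of $U$. These control the linear ones, because $E_t\nabla U=0$. Periodicity of $E_t|x|^2$ gives $\cyc E_tg\,dt=t_f\Tr T$. By \eqref{eq:anti}, we conclude that $\|\bar U\|\le C$.

Put $V=U-\bar U$. For a polynomial $f$ of bounded degree,
\begin{equation*}
\frac{d}{dt}E_tf=E_t[L_{\bar U}f]-E_t[\nabla V\cdot\nabla f].
\end{equation*}
The expectation of $L_{\bar U}f$ vanishes in the steady state of $\bar U$, so the first term is bounded by \eqref{eq:compare} with $\hat U=\bar U$. Integrating in time,
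\begin{equation*}
|E_tf-E_0f|\le C\|f\|\cyc\|V\|\,ds .
\end{equation*}
Using $\bar V=0$, \eqref{eq:anti} and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\W&=\cyc(E_t-E_0)[L_{\bar U}V(t)]\,dt-\cyc E_t|\nabla V|^2dt\\
&\le(Ct_f-c)\,\|V\|_2^2 .
\end{align*}
This proves a speed limit for every degree.

\begin{theorem}\label{th:all}
For every $n,d,T$ and $\kappa$ there is $t_{\min}>0$ such that no $\kappa$-convex protocol of degree $d$ that obeys the entropy bound has $\W>0$ with $t_f<t_{\min}$, whatever its amplitude and anharmonicity.
\end{theorem}

\subsection{Efficiency at maximum power}

The loop $a\phi_d$ has constant speed in the metric $\langle\cdot,\cdot\rangle$, since $E_*[w^{2d-2}]=0$. Let $\ell$ be its length. To leading order in $a$, the power is
\begin{equation*}
P=\frac{\W}{t_f}=\frac{\ell^2}{4\pi^2}\,\omega\big[(d-1)\Omega-\omega\big].
\end{equation*}
It is maximal at $\omega=(d-1)\Omega/2$, where
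\begin{equation*}
P_{\max}=\frac{(d-1)^2\Omega^2\ell^2}{16\pi^2},\qquad\eta=\frac12 .
\end{equation*}
The efficiency at maximum power is the same as in \cite{refined}. For small cycles of equal length about the same state, the power is larger by the factor $(d-1)^2$.

\section{Concluding remarks}

The thresholds $8\pi t_c$ and $4\pi t_c$ of \cite{olga,refined,zhao} differ because of the freedom to vary the entropy. Weak anharmonic modulations continue the sequence as $2\pi t_c$, $4\pi t_c/3$, $\pi t_c,\dots$, with optimal cycles that are isentropic to first order. The thresholds from $4\pi t_c$ onward have a common origin: a displacement pattern draws work from the baths when it turns more slowly than the steady current, and a pattern of higher degree repeats itself after a smaller fraction of a turn.

The sharp constant has been established only for weak anharmonicity, and the admissible size of the anharmonic terms depends on $d$, $\kappa$ and $t_f$. The constant in Theorem~\ref{th:all} comes from a compactness argument and is not explicit. In strongly anharmonic traps the steady current is no longer a rigid rotation \cite{chang,das}, and it remains open whether such traps can make the minimum period decay faster than $1/d$.

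\appendix

\section{Periodic states}\label{app:A}

Convexity gives $x\cdot\nabla U\ge\kappa|x|^2-|\nabla U(t,0)||x|$, and It\^o's formula for $|X_t|^{2p}$ then bounds all moments. For two independent copies of the process, the same computation applies to their difference, since $(x-y)\cdot(\nabla U(x)-\nabla U(y))\ge\kappa|x-y|^2$. This bounds the central moments in terms of $n,T,\kappa$.

If $X$ and $\hat X$ move in $U$ and $\hat U$ with the same noise, then
\begin{equation*}
\frac{d}{dt}|X-\hat X|\le-\kappa|X-\hat X|+|\nabla(U-\hat U)(t,\hat X)| .
\end{equation*}
For $\hat U=U$ this shows that the period map contracts the Wasserstein distance, which gives a unique periodic state. In general, start both processes in their periodic states in the remote past. Then every $L^p$ norm of $X_t-\hat X_t$ is bounded by a constant times the integral in \eqref{eq:compare}, and \eqref{eq:compare} follows from H\"older's inequality.

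The density is smooth and positive by parabolic regularity. Its score $s=\nabla\log\rho$ satisfies $\cyc E_t|s|^2dt<\infty$ and the usual entropy balance
\begin{equation}\label{eq:balance}
\dot{\mathcal S}=E_t[s'Ts-\Delta U].
\end{equation}
Both follow by testing the Fokker--Planck equation against a bounded truncation of $\log\rho$ times a spatial cutoff, and removing first the cutoff and then the truncation; cf.~\cite[Ch.~7]{bkrs}.

\section{Dissipation and entropy of the optimal protocols}\label{app:B}

We prove \eqref{eq:dissupper} by expanding the score and then exhibiting a suitable velocity field.

Let $N=-\Delta+(\Sigma^{-1}x)\cdot\nabla$, so that $E_*[fNg]=\langle f,g\rangle$. As $L$ is invertible on $\Pol_{d+1}$, there is a static $\psi\in\Pol_{d+1}$ with $\langle\psi,Lf\rangle=\langle F-V_d,f\rangle$ for all $f\in\Pol_{d+1}$. By \eqref{eq:lin}, the polynomial $h=N(\phi_d+\psi)$ solves
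\begin{equation}\label{eq:h}
\dot h=(L_s-A)h-NF .
\end{equation}
Put $\Psi=\frac12x'\Sigma^{-1}x-ah$ and $\zeta=s+\nabla\Psi$. We expand $\zeta'T\zeta$, use \eqref{eq:balance} and $E_t[s'T\nabla\Psi]=-E_t\Delta_T\Psi$, and add the identity $\cyc E_t[\partial_t\Psi+L_{U^a}\Psi]dt=0$. The result is $\cyc E_t[\zeta'T\zeta]dt=\cyc E_tR\,dt$, where
\begin{equation*}
R=\partial_t\Psi+\Delta U^a-\nabla U^a\!\cdot\!\nabla\Psi-\Delta_T\Psi+\nabla\Psi'T\nabla\Psi .
\end{equation*}
This expression is quadratic in $a$. The constant term vanishes because $\rho_*$ is stationary, and the linear term vanishes by \eqref{eq:h}. Thus
\begin{equation*}
R=a^2(\nabla F\cdot\nabla h+\nabla h'T\nabla h).
\end{equation*}
By \eqref{eq:h}, $E_*R=-a^2E_*[h\dot h]$, which integrates to zero. Hence \eqref{eq:compare} gives
\begin{equation}\label{eq:score}
s=-\Sigma^{-1}x+a\nabla h+\zeta,\quad\ \cyc E_t|\zeta|^2dt=O(a^3).
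\end{equation}

For a smooth antisymmetric matrix field $Y$, let $(\dv Y)_i=\sum_k\partial_kY_{ik}$. The field $\rho^{-1}\dv(\rho Y)=\dv Y+Ys$ can be added to a velocity without affecting the continuity equation. Adding $\Gamma s$ to the current velocity, and using \eqref{eq:score}, we get the admissible velocity
\begin{equation*}
-\nabla U^a-K\Sigma s=a\beta-K\Sigma\zeta,\qquad\beta=-\nabla F-K\Sigma\nabla h .
\end{equation*}
Equation \eqref{eq:h} says that $-\nabla\cdot(\rho_*\beta)=\rho_*\dot h=\rho_*N\dot\phi_d$. So the polynomial field $g=\beta-\nabla\dot\phi_d$ satisfies $\nabla\cdot(\rho_*g)=0$.

Such a field equals $\rho_*^{-1}\dv(\rho_*Y)$ for an antisymmetric polynomial matrix $Y$. To see this, change variables linearly so that $\Sigma=I$, and let $p=(N+1)^{-1}g$ componentwise. The operator $\partial^*p=x\cdot p-\nabla\cdot p$ satisfies $N\partial^*p=\partial^*(N+1)p=\partial^*g=0$. Since $\partial^*p$ has mean zero, it vanishes. Then $Y_{ik}=\partial_ip_k-\partial_kp_i$ gives
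\begin{equation*}
\sum_k(\partial_k-x_k)Y_{ik}=(N+1)p_i-\partial_i\partial^*p=g_i .
\end{equation*}

Let $\chi$ be a smooth compactly supported cutoff. Subtracting $a\rho^{-1}\dv(\rho\chi Y)$ and using \eqref{eq:score} again, we obtain an admissible velocity that equals
\begin{equation*}
a\beta_\chi,\qquad\beta_\chi=\beta-\rho_*^{-1}\dv(\rho_*\chi Y),
\end{equation*}
up to $O(a^{3/2})$ in $L^2(\rho_t\,dt)$. The coupling of Appendix~\ref{app:A} then gives $\limsup_{a\to0}a^{-2}\Qd\le\cyc E_*|\beta_\chi|^2dt$. As $\chi\to1$ with bounded gradient, $\beta_\chi\to\nabla\dot\phi_d$ in $L^2(\rho_*\,dt)$. This proves \eqref{eq:dissupper}.

For the entropy, let $\mathcal H=E_t\log(\rho_t/\rho_*)$ and $\sigma=s+\Sigma^{-1}x$. By \eqref{eq:balance}, Young's inequality and the Gaussian logarithmic Sobolev inequality $\mathcal H\le CE_t|\sigma|^2$ \cite{bgl},
\begin{equation*}
\dot{\mathcal H}=-E_t[\sigma'T\sigma]-aE_t[\nabla F\cdot\sigma]\le-c\mathcal H+Ca^2 .
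\end{equation*}
Periodicity gives $\mathcal H=O(a^2)$ uniformly in $t$. Therefore
\begin{equation*}
\mathcal S(\rho_t)=\mathcal S(\rho_*)+\tfrac12(E_t-E_*)[x'\Sigma^{-1}x]+O(a^2).
\end{equation*}
The middle term is $O(a)$ by \eqref{eq:compare}. Its oscillating part is $\frac a2\langle\phi_d,x'\Sigma^{-1}x\rangle+O(a^2)$, which is $O(a^2)$ when $d\ge3$.

\end{document}
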